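# Calmness of fully perturbed sparse linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal set mapping of a linear program when a prescribed set of coefficients is kept at zero and all the others are perturbed. This model contains both full perturbations and componentwise relative (rounding) errors. First, we extend Robinson's characterization of stable linear programs to every such pattern. A polynomial-time reduction of the nominal data decides whether the optimal value is continuous at a solvable problem, and in that case the optimal value and the optimal set mapping are calm. Second, for inequality constrained problems with a unique solution, we characterize calmness provided that the right-hand sides of the implicit equalities are perturbed. Third, we prove a universality theorem for relative errors: the error bound of any system of quadratic equations on the unit cube is reproduced, up to constants and a linear term, by a linear program with a unique solution. Consequently, relative errors of size $\varepsilon$ can cause a worst-case displacement of exact order $\varepsilon^\rho$ for every rational $\rho\in(0,1)$. The order $\rho=2^{-k}$ occurs with $O(k)$ variables and data in $\{0,\pm1\}$, and deciding calmness at a unique solution is complete for the universal theory of the reals.

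**Keywords** Variational analysis · Calmness · Linear programming · Sparsity · Relative perturbations · Hölder stability

**Mathematics Subject Classification** 90C31 · 49J53 · 90C05 · 68Q17 · 14P10

## 1 Introduction

This paper deals with the stability of linear optimization problems whose structural zeros are exact, while every other coefficient is subject to error. We write these problems as

$$
\begin{array}{lll}
P(c,a,b): & \text{minimize} & c'x\\
& \text{subject to} & a_t'x\le b_t,\ \ t\in T_\le,\qquad a_t'x=b_t,\ \ t\in T_=,
\end{array}\tag{1}
$$

where $x\in\mathbb R^n$, the prime denotes transposition, and $T_\le,T_=$ partition $T:=\{1,\dots,m\}$.

A *pattern* consists of sets $J_c\subset\{1,\dots,n\}$ and $J_t\subset\{0,1,\dots,n\}$, $t\in T$. They list the coefficients that may be nonzero, with the index $0$ standing for the right-hand side. The parameter space is

$$
\Pi:=\{p=(c,a,b)\mid c_j=0\text{ if }j\notin J_c,\ \ a_{tj}=0\text{ if }j\notin J_t,\ \ b_t=0\text{ if }0\notin J_t\}.
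$$

All spaces carry the maximum norm. For $p\in\Pi$, we denote by $\mathcal F(p)$, $\mathcal S(p)$ and $\vartheta(p)\in[-\infty,+\infty]$ the feasible set, the optimal set and the optimal value. The nominal parameter is $\overline p=(\overline c,\overline a,\overline b)\in\Pi$.

Two patterns are of special interest. The *full pattern* contains all coefficients. The *support pattern* contains exactly the nonzero entries of $\overline p$. In the second case $\|p-\overline p\|$ is equivalent to the largest relative error in a coefficient, as produced by rounding to floating point numbers. A sign constraint $-x_j\le0$, for instance, is unaffected by such errors.

Recall that $\mathcal S$ is *calm* at $(\overline p,\overline x)$, where $\overline x\in\mathcal S(\overline p)$, if there is $\kappa\ge0$ such that

$$
d(x,\mathcal S(\overline p))\le\kappa\|p-\overline p\|\tag{2}
$$

for all $p\in\Pi$ near $\overline p$ and all $x\in\mathcal S(p)$ near $\overline x$. The infimum of these constants is the *calmness modulus* $\operatorname{clm}\mathcal S(\overline p,\overline x)$. We also use the worst-case error

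$$
\operatorname{err}(\varepsilon):=\sup\{d(x,\mathcal S(\overline p))\mid p\in\Pi,\ \|p-\overline p\|\le\varepsilon,\ x\in\mathcal S(p)\}.\tag{3}
$$

Perturbed problems without optimal solutions play no role in (2) or (3).

For the full pattern the qualitative theory is well understood. Robinson [17] proved that a linear program stays solvable under all small perturbations if and only if its primal and dual constraint systems are regular, and that the optimal sets are then upper Lipschitz. Cánovas, Hantoute, Parra and Toledo [8, Theorem 4.1] considered inequality constrained problems with a unique solution $\overline x$. They showed that $\mathcal S$ is calm if and only if the Slater condition holds or $\mathcal F(\overline p)=\{\overline x\}$. However, regularity often fails in practice: Ordóñez and Freund [14] found that 71% of the NETLIB problems they examined are ill-posed before preprocessing. It is therefore natural to ask what these theorems become when zeros are respected.

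We give three answers.

- Theorem 3.2 extends Robinson's theorem to every pattern, for every solvable problem (1). Regularity is replaced by a condition on two polyhedra, called *cores*, which are computed from the nominal data in polynomial time.
- Theorem 4.1 extends the calmness criterion of [8], again for inequality constraints and a unique solution, to patterns that contain the right-hand sides of the implicit equalities. In this setting $\mathcal S$ is either calm or discontinuous.
- Theorem 4.2, the main result, shows that this alternative fails for the support pattern, even with a unique solution and a bounded feasible set. Every rational Hölder order in $(0,1)$ occurs, finite calmness moduli can be doubly exponential, and calmness is $\forall\mathbb R$-complete.

Fractional orders are familiar when coefficients are tied together, as for the eigenvalues of a perturbed Jordan block. In Theorem 4.2 nothing is tied: each nonzero coefficient varies independently, so the nonlinearity has to come from the position of the zeros.

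Further results on calmness and related moduli under full perturbations appear in [6,7,9], and structured right-hand side perturbations are treated in [2]. Sufficient conditions for continuity of the optimal value are given in [20]. Sparsity has been taken into account in algorithms for approximate data [10] and in the distance to ill-posedness [13]. Interval linear programming addresses the worst-case sensitivity of the optimal value [11] and, for intervals of fixed width, the NP-hardness of recognizing possible optimal solutions [15]. We do not know of earlier versions of Theorems 3.2 and 4.2.

One idea used throughout is Robinson's [17, Theorem 2], and it also underlies [8, Theorem 4.1]: a small perturbation of a nonregular system can imitate an additional constraint. We do not compute exact moduli, and we do not treat models in which some nonzero coefficients are exact.

Section 2 collects the tools. Section 3 characterizes stability. Section 4 contains the calmness criterion and the universality theorem, and Sect. 5 applies the latter to Hölder orders and to complexity. The explicit perturbations needed in Sect. 4 are verified in Sect. 6.

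## 2 Preliminaries

A *multiplier* is a vector $\lambda\in\mathbb R^T$ with $\lambda_t\ge0$ for $t\in T_\le$. The constraint system of (1) is *regular* if the only multiplier satisfying

$$
\sum_t\lambda_ta_t=0_n,\qquad \sum_t\lambda_tb_t\le0
$$

is $\lambda=0$. By Farkas' lemma, regular systems are consistent. When $T_==\emptyset$, regularity is the Slater condition. We write $f\asymp g$ if $f(\varepsilon)/g(\varepsilon)$ lies between two positive constants for all small $\varepsilon>0$.

**Proposition 2.1** [12] *The distance from a point to the solution set of a consistent finite linear system is at most a constant, depending on the system, times the largest constraint violation at that point.*

Assume $\mathcal S(\overline p)\neq\emptyset$. Apply the proposition to the nominal constraints, with and without the inequality $\overline c'x\le\vartheta(\overline p)$. This gives $H>0$ such that, for all $p\in\Pi$ and $x\in\mathcal F(p)$,

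$$
d(x,\mathcal F(\overline p))\le H(1+\|x\|)\|p-\overline p\|,\tag{4}
$$

$$
d(x,\mathcal S(\overline p))\le H\big((1+\|x\|)\|p-\overline p\|+\max\{c'x-\vartheta(\overline p),0\}\big).\tag{5}
$$

**Proposition 2.2** [16] *Let $x$ solve a regular system. There are $C,\varepsilon_0>0$ such that, whenever the coefficients are changed by at most $\varepsilon\le\varepsilon_0$, the new system has a solution within distance $C\varepsilon$ of $x$.*

**Proposition 2.3** (see [19]) *Let $f:(0,\varepsilon_0)\to[0,\infty)$ be semialgebraic. Then either $f$ vanishes near $0$, or $f(\varepsilon)\asymp\varepsilon^\rho$ for some rational $\rho$.*

We finish with a consequence of the Karush–Kuhn–Tucker (KKT) conditions.

**Lemma 2.1** *Let $x\in\mathcal S(p)$ have KKT multiplier $\lambda$, and let $K$ be a set of variables. Then*

$$
\sum_{j\in K}c_jx_j+\sum_{t\in T}\lambda_t\sum_{j\in K}a_{tj}x_j=0.\tag{6}
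$$

*If $b_t=0$, the term of constraint $t$ in (6) equals $-\lambda_t\sum_{j\notin K}a_{tj}x_j$. In particular, it vanishes if all variables of that constraint belong to $K$.*

*Proof* Multiply the $j$th equation of $c+\sum_t\lambda_ta_t=0_n$ by $x_j$ and add over $j\in K$. The second assertion is complementary slackness. □

## 3 Stability under pattern-preserving perturbations

For $U\subset\{1,\dots,n\}$, put

$$
T(U):=\{t\in T\mid J_t\not\subset U\}.
$$

For every $p\in\Pi$, a constraint outside $T(U)$ has zero right-hand side and holds whenever $x_U=0$. Let $\sigma(U)$ be the nominal system formed by the constraints in $T(U)$, in the variables outside $U$, obtained by setting $x_U=0$.

**Reduction procedure.** Start with $U=\emptyset$.

1. If $\sigma(U)$ is regular, stop and return $\mathcal C:=\{x\in\mathcal F(\overline p)\mid x_U=0\}$.
2. Otherwise, choose a nonzero multiplier $\lambda$ supported in $T(U)$ with $\sum_t\lambda_t\overline a_{tj}=0$ for all $j\notin U$ and $\sum_t\lambda_t\overline b_t\le0$.
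3. If $0\in J_t$ for some $t$ with $\lambda_t\ne0$, stop and return $\mathcal C:=\emptyset$.
4. Otherwise, add to $U$ all the sets $J_t$ with $\lambda_t\neq0$, and go to step 1.

We call $\mathcal C$ the *core*. It is nonempty if it is returned in step 1. Step 4 strictly enlarges $U$, so there are at most $n+1$ rounds. Each round needs at most $2m$ linear feasibility tests, obtained by imposing $\lambda_t=\pm1$, and passes only the set $U$ to the next round. Thus, for rational data, the procedure runs in polynomial time.

The procedure resembles facial reduction [4]. The difference is that it sets to zero every variable occurring in a dependency, and so it may discard feasible points. The next lemma explains why this is the right operation.

**Lemma 3.1** *Let $U$ be a set reached by the procedure, let $g\in\mathbb R^n$ be supported in $U$, and let $\varepsilon>0$. There are $p\in\Pi$ and a multiplier $\mu$ supported outside $T(U)$ such that*

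$$
\|p-\overline p\|\le\varepsilon,\qquad\sum_t\mu_ta_t=g,
$$

*and $p$ differs from $\overline p$ only in vectors $a_t$ with $t\notin T(U)$.*

*Proof* The claim is trivial for $U=\emptyset$. Suppose that it holds for $U$, and that step 4 produces $U^+$ from $\lambda$. Let $g$ be supported in $U^+$.

For each $j\in U^+\setminus U$, choose $t(j)$ with $\lambda_{t(j)}\ne0$ and $j\in J_{t(j)}$. Add $g_j/(M\lambda_{t(j)})$ to the entry $\overline a_{t(j)j}$, where $M>0$ is so large that these changes are at most $\varepsilon$. Now $g-\sum_tM\lambda_ta_t$ is supported in $U$.

Apply the induction hypothesis to this vector. It modifies only constraints outside $T(U)$, where $\lambda$ vanishes. Adding $M\lambda$ to the resulting multiplier proves the claim for $U^+$. □

**Theorem 3.1** *For any pattern and any $\overline p\in\Pi$, the following assertions hold.*

*(i) If $\mathcal C=\emptyset$, there are $p\in\Pi$ arbitrarily close to $\overline p$ with $\mathcal F(p)=\emptyset$.*

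*(ii) If $x\in\mathcal C$, then $d(x,\mathcal F(p))=O(\|p-\overline p\|)$ as $p\to\overline p$ in $\Pi$.*

*(iii) If $\mathcal C\neq\emptyset$ and $g'x\le\gamma$ holds on $\mathcal C$, there are $p\in\Pi$ arbitrarily close to $\overline p$, with $c=\overline c$, such that $g'x\le\gamma$ holds on $\mathcal F(p)$.*

*Consequently, $\mathcal C$ is the set of points $x$ with $d(x,\mathcal F(p))\to0$ as $p\to\overline p$, and*

$$
\limsup_{p\to\overline p}\vartheta(p)=\inf_{x\in\mathcal C}\overline c'x.\tag{7}
$$

*Proof* (i) Take $U$, $\lambda$ and $t$ from step 3. An arbitrarily small change of $\overline b_t$ gives $\lambda'b<0$. Apply Lemma 3.1 to $g=-\sum_s\lambda_s\overline a_s$, which is supported in $U$. The multiplier $\lambda+\mu$ combines the perturbed constraints into the false inequality $0\le\lambda'b$.

(ii) Apply Proposition 2.2 to the final system $\sigma(U)$ and extend its solutions by $x_U=0$. The constraints outside $T(U)$ hold automatically.

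(iii) Farkas' lemma for $\sigma(U)$ gives a multiplier $\lambda$ supported in $T(U)$ such that $\lambda'\overline b\le\gamma$ and $g-\sum_t\lambda_t\overline a_t$ is supported in $U$. Apply Lemma 3.1 to the latter vector. Then $\lambda+\mu$ combines the perturbed constraints into $g'x\le\lambda'\overline b$.

The description of $\mathcal C$ follows from (i)–(iii) by separation. In (7), the inequality "$\le$" follows from (ii). The inequality "$\ge$" follows from (i), or from (iii) with $g=-\overline c$. □

In particular, the core does not depend on the choices made in step 2.

The dual of (1) maximizes $-b'\lambda$ subject to $\sum_t\lambda_ta_t=-c$ and $-\lambda_t\le0$, $t\in T_\le$. It is again of type (1), with the transposed pattern. Each sign constraint is given the pattern consisting of its single coefficient, so that small perturbations do not alter it. We denote the core of the dual by $\mathcal C^*$.

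**Theorem 3.2** *Consider any pattern and any $\overline p\in\Pi$ with $\mathcal S(\overline p)\ne\emptyset$. The following statements are equivalent.*

*(i) $\vartheta:\Pi\to[-\infty,+\infty]$ is continuous at $\overline p$.*

*(ii) There is $\kappa$ such that, for all $p\in\Pi$ near $\overline p$, the set $\mathcal S(p)$ is nonempty and*

$$
|\vartheta(p)-\vartheta(\overline p)|\le\kappa\|p-\overline p\|,\qquad d(x,\mathcal S(\overline p))\le\kappa(1+\|x\|)\|p-\overline p\|\quad\text{for all }x\in\mathcal S(p).
$$

*(iii) $\mathcal C$ contains an optimal solution of the nominal problem, and $\mathcal C^*$ contains an optimal solution of its dual.*

*For rational data these conditions can be tested in polynomial time.*

*Proof* (i) ⇒ (iii). By (7), the infimum of $\overline c'x$ on the polyhedron $\mathcal C$ is the finite number $\vartheta(\overline p)$, and so it is attained. Moreover, $\vartheta$ is finite near $\overline p$ and therefore equals the dual optimal value there. The same argument thus applies to the dual.

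(iii) ⇒ (ii). Take optimal solutions $\overline x\in\mathcal C$ and $\overline\lambda\in\mathcal C^*$. By Theorem 3.1(ii), the perturbed primal and dual problems have feasible points within $O(\|p-\overline p\|)$ of $\overline x$ and $\overline\lambda$. Hence both are solvable, and weak duality gives the first estimate. The second follows from (5).

(ii) ⇒ (i) is immediate. Finally, (iii) is tested by computing both cores and optimizing over them. □

For the full pattern, step 4 is never reached. Condition (iii) then says that both constraint systems are regular, which is Robinson's condition.

**Corollary 3.1** *Let $\mathcal S(\overline p)$ be nonempty and bounded. Then $\mathcal C\cap\mathcal S(\overline p)\neq\emptyset$ if and only if $\mathcal S(p)\ne\emptyset$ for all $p\in\Pi$ near $\overline p$ and $\operatorname{err}(\varepsilon)\to0$. In that case, $\operatorname{err}(\varepsilon)=O(\varepsilon)$.*

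*Proof* A multiplier violating the regularity of the dual system would give a nonzero recession direction of $\mathcal S(\overline p)$. Hence $\mathcal C^*$ is the whole dual feasible set.

If $\mathcal C\cap\mathcal S(\overline p)\neq\emptyset$, Theorem 3.2(ii) holds. Its second estimate first shows that the sets $\mathcal S(p)$ are uniformly bounded near $\overline p$, and then that $\operatorname{err}(\varepsilon)=O(\varepsilon)$. Conversely, solvability near $\overline p$ and $\operatorname{err}(\varepsilon)\to0$ imply Theorem 3.2(i). □

*Example 3.1* Minimize $x_3$ subject to

$$
x_1+x_2\le0,\quad -x_1\le0,\quad -x_2\le0,\quad x_1-x_3\le-1.
$$

For the full pattern, $\mathcal S$ is not calm, by [8, Theorem 4.1]. For the support pattern, the procedure stops with $U=\{1,2\}$ and $\mathcal C=\mathcal F(\overline p)$. Hence all nearby problems are solvable and $\operatorname{err}(\varepsilon)=O(\varepsilon)$.

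*Example 3.2* With the support pattern, minimize $-x_3$ subject to

$$
x_1-x_2\le0,\quad x_2-x_1\le0,\quad x_3-x_4-x_1\le0,\quad x_4-x_3\le0,\quad x_3\le1.
$$

The first round gives $U=\{1,2\}$, and the second gives $U=\{1,2,3,4\}$. Thus $\mathcal C=\{0_4\}$, and the upper limit (7) is $0$, whereas $\vartheta(\overline p)=-1$. Nevertheless, every nearby problem is feasible and bounded. In contrast with Robinson's setting, persistent solvability does not imply stability.

## 4 Calmness versus Hölder behavior at a unique solution

Calmness may hold even though some nearby problems are inconsistent. In this section, as in [8], we assume $T_==\emptyset$. A constraint is an *implicit equality* if it is active on all of $\mathcal F(\overline p)$. A variable is *fixed* if it is constant on $\mathcal F(\overline p)$. We say that $x_j$ *occurs* in constraint $t$ if $j\in J_t$.

**Theorem 4.1** *Let $T_==\emptyset$ and $\mathcal S(\overline p)=\{\overline x\}$.*

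*(i) If every variable occurring in an implicit equality is fixed, then $\mathcal S$ is calm at $(\overline p,\overline x)$.*

*(ii) If a variable that is not fixed occurs in an implicit equality $t$ with $0\in J_t$, then $\mathcal S$ is not calm at $(\overline p,\overline x)$, and $\operatorname{err}(\varepsilon)\not\to0$.*

*Thus the condition in (i) characterizes calmness whenever $0\in J_t$ for all implicit equalities $t$.*

*Proof* (i) Let $W$ be the set of variables occurring in implicit equalities. Choose $\widehat x\in\mathcal F(\overline p)$ satisfying all the other constraints strictly. Let $x\in\mathcal S(p)$ range over a bounded set, and put $\varepsilon=\|p-\overline p\|$. By (4), $x_W=\overline x_W+O(\varepsilon)$.

In the point $(1-\theta)\overline x+\theta\widehat x$, replace the coordinates in $W$ by $x_W$. The resulting point satisfies the perturbed implicit equalities, since $x$ does. It satisfies the other constraints if $\theta=C\varepsilon$, with $C$ large and $\varepsilon$ small. Therefore $c'x\le\vartheta(\overline p)+O(\varepsilon)$, and (5) gives $\|x-\overline x\|=O(\varepsilon)$.

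(ii) Let $x_j$ be the variable in question. Take $x^1\in\mathcal F(\overline p)$ with $x^1_j\ne\overline x_j$. By convexity, $x^1$ can be chosen arbitrarily close to $\overline x$. Since $t$ is an implicit equality, there is $\lambda\ge0$ with $\lambda_t>0$, $\sum_s\lambda_s\overline a_s=0_n$ and $\lambda'\overline b=0$.

Add $\eta$ to $\overline a_{tj}$ and $\eta x^1_j$ to $\overline b_t$, where $\eta$ has the sign of $\overline x_j-x_j^1$. Then $x^1$ remains feasible. Combining the constraints with $\lambda$ shows that every feasible $x$ satisfies $\eta(x_j-x^1_j)\le0$, and hence

$$
|x_j-\overline x_j|\ge|x^1_j-\overline x_j|.
$$

By (5), the feasible points with $\overline c'x\le\overline c'x^1$ are uniformly bounded for small $\eta$, so optimal solutions exist. As $\eta\to0$, their cluster points differ from $\overline x$ and lie within $H\overline c'(x^1-\overline x)$ of it. Both assertions follow. □

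For the full pattern, the condition in (i) says that either there are no implicit equalities or all variables are fixed. This is [8, Theorem 4.1].

We now turn to the case left open, in which some implicit equalities have an exact zero on the right-hand side. Let $g_1,\dots,g_L$ be polynomials of degree at most two in $\xi\in\mathbb R^k$, and define

$$
\varphi(\varepsilon):=\max\{\xi_1\mid\xi\in[0,1]^k,\ |g_l(\xi)|\le\varepsilon,\ l=1,\dots,L\},\qquad\max\emptyset:=0.\tag{8}
$$

**Theorem 4.2** *For any $g_1,\dots,g_L$ there is an inequality constrained linear program, with a bounded feasible set and a unique solution $\overline x$, such that for its support pattern*

$$
\operatorname{err}(\varepsilon)\asymp\varepsilon+\varphi(\varepsilon).
$$

*Moreover, $\mathcal S$ is calm at $(\overline p,\overline x)$ if and only if $\varphi(\varepsilon)=O(\varepsilon)$. For rational polynomials the program can be constructed in polynomial time.*

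We first describe the program. Index the coordinates of $\mathbb R^{k+1}$ by $0,\dots,k$, with unit vectors $e_i$, and let $\mathbf 1$ denote a vector of ones. Put $\widehat\xi=(1,\xi')'$ and choose matrices $G_l$, not necessarily symmetric, with $g_l(\xi)=\widehat\xi'G_l\widehat\xi$. Append the matrices

$$
G_{L+i}:=e_ie_0'-e_0e_i',\qquad i=1,\dots,k,\tag{9}
$$

for which $g_{L+i}=0$. From now on, $l$ runs over $1,\dots,L+k$. Let $I_l$ consist of $0$ and the indices of the nonzero rows of $G_l$.

The variables are $u\in\mathbb R^{k+1}$, the vectors $q^l\in\mathbb R^{I_l}$ (padded with zeros when regarded in $\mathbb R^{k+1}$), and the scalars $s_0,s_l,r,\zeta,\widetilde\zeta,y,\widetilde y,v,\widetilde v,z,w$. The program **minimizes $-v$** subject to the constraints below. The last column names their multipliers.

$$
\begin{array}{lll}
\text{(A1)} & 0\le u_i\le u_0\ \ (i=1,\dots,k),\qquad -u_0\le r\le u_0 & \\
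\text{(A2)} & \pm(\mathbf 1'u+r-s_0)\le0,\qquad \pm(\mathbf 1'q^l-s_l)\le0 & \\
\text{(A3)} & \pm(q^l-G_lu)_i-\zeta\le0\ \ (i\in I_l) & \mu\ \text{(their total)}\\
\text{(A4)} & \sum_l(q^l-G_lu)+(\zeta-\widetilde\zeta-r)e_0\le0_{k+1} & \nu\in\mathbb R^{k+1}\\
\text{(A5)} & \widetilde\zeta-\zeta\le0 & \gamma\\
\text{(A6)} & \zeta-u_0\le0 & \\[3pt]
\text{(B1)} & \widetilde y-y-u_0\le0 & \alpha\\
\text{(B2)} & y+u_0-\widetilde y-\zeta\le0 & \omega\\
\text{(B3)} & -y\le0 & \\[3pt]
\text{(C1)} & v+y\le1 & \pi_1\\
\text{(C2)} & -v-\widetilde v\le-1 & \pi_2\\
\text{(C3)} & v-\widetilde v\le0 & \pi_3\\
\text{(C4)} & z-v+\widetilde v\le0 & \pi_4\\
\text{(C5)} & u_0-z\le0 & \pi_5\\
\text{(C6)} & -u_1-z-w\le-1 & \pi_6\\
\text{(C7)} & w\le1 & \pi_7
\end{array}
$$

For the nominal data, (A1) and (C3)–(C5) give $u_0=z=0$. It follows that all variables of block A vanish, and that $\widetilde y=y$, $\widetilde v=v$ and $w=1$. The feasible set is therefore the triangle

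$$
y\ge0,\qquad v\ge\tfrac12,\qquad v+y\le1.
$$

The unique solution $\overline x$ has $v=\widetilde v=w=1$ and all other coordinates zero.

The blocks play the following roles after a perturbation. Block B allows $y>0$ at an optimum only if (A4) has a nonzero multiplier and $\zeta$ is small compared with $u_0$. Block A then forces the ratios $u_i/u_0$ to solve the quadratic equations approximately. Block C bounds $y$ by a multiple of $u_1/u_0$. The variables $u_i$ themselves are only of size $O(\varepsilon)$.

**Lemma 4.1** *There is $C$ such that $\operatorname{err}(\varepsilon)\le C(\varepsilon+\varphi(C\varepsilon))$ for all small $\varepsilon>0$.*

*Proof* Let $\|p-\overline p\|\le\varepsilon$ and $x\in\mathcal S(p)$, and fix KKT multipliers for $x$. The constants in $O(\cdot)$ depend only on the nominal program. We write $[\beta]$ for a number of the form $(1+O(\varepsilon))\beta$, where the factor may change between occurrences. Each nominal coefficient $\beta$, including each zero, has become $[\beta]$.

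By (4) and the boundedness of the triangle, $x$ lies within $O(\varepsilon)$ of the triangle. The homogeneous constraints (A1), (B3) and (C5) give

$$
u_0\ge0,\qquad0\le u_i\le[u_0],\qquad y\ge0,\qquad z\ge[u_0].
$$

*Step 1: the error is controlled by $y$.* Lemma 2.1 with $K=\{v,\widetilde v\}$ yields

$$
[\pi_1v]=[v]+\pi_2([v]+[\widetilde v])+[\pi_4z].
$$

The KKT equation of $z$ is $[\pi_4]=[\pi_5]+[\pi_6]$. Since $v$ and $\widetilde v$ are positive and $v\le1+O(\varepsilon)$, we obtain

$$
\pi_1\ge\tfrac12(1+\pi_6u_0).\tag{10}
$$

Thus (C1) is active, and

$$
\|x-\overline x\|\le y+O(\varepsilon).\tag{11}
$$

We may therefore assume $y>0$, so that the multiplier of (B3) is zero.

*Step 2: $\zeta$ is small compared with $u_0$.* The KKT equations of $\widetilde y$ and $y$ are

$$
[\alpha]-[\omega]=0,\qquad[\pi_1]+[\omega]-[\alpha]=0.
$$

As $\pi_1>0$, they imply $\omega>0$.

Consider $\alpha$ times the left-hand side of (B1) plus $\omega$ times that of (B2). This linear form vanishes at $x$ by complementary slackness. By the two KKT equations, its coefficients of $\widetilde y$, $y$, $u_0$ and $\zeta$ are $0$, $-[\pi_1]$, $O(\varepsilon)\omega$ and $-[\omega]$, respectively. Hence

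$$
[\omega\zeta]+[\pi_1y]=O(\varepsilon)\,\omega u_0.\tag{12}
$$

Dividing each constraint (A3) by the absolute value of its coefficient of $q_i^l$ gives

$$
\pm(q^l-G_lu)_i\le[\zeta]+O(\varepsilon u_0).\tag{13}
$$

Adding the two signs shows that $\zeta\ge-O(\varepsilon u_0)$. If $u_0=0$, this contradicts (12), because $\pi_1y>0$. Consequently,

$$
u_0>0,\qquad\zeta=O(\varepsilon u_0),\qquad q^l=G_lu+O(\varepsilon u_0).\tag{14}
$$

In particular, (A6) is inactive.

*Step 3: the quadratic equations hold approximately.* The KKT equations of $\widetilde\zeta$ and $\zeta$ now read

$$
[\gamma]=[\nu_0],\qquad[\nu_0]-[\gamma]=[\mu]+[\omega].
$$

Thus $\mu+\omega=O(\varepsilon)\nu_0$, and $\nu_0>0$.

Apply Lemma 2.1 to the variables $q^l,s_l$. The constraints (A2) contribute zero, the constraints (A3) contribute $O(\mu u_0)$, and (A4) contributes $\nu'q^l+O(\varepsilon\|\nu\|u_0)$. With $\widehat u:=u/u_0$, it follows from (14) that

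$$
\nu'G_l\widehat u=O(\varepsilon\|\nu\|)\quad\text{for all }l.\tag{15}
$$

For the matrices (9), this says $\nu_i-\nu_0\widehat u_i=O(\varepsilon\|\nu\|)$. Since $\widehat u$ is bounded, we get $\|\nu\|=O(\nu_0)$ and then $\nu/\nu_0=\widehat u+O(\varepsilon)$. Substitution in (15) gives $\widehat u'G_l\widehat u=O(\varepsilon)$.

Put $\xi_i=\min\{\widehat u_i,1\}$ for $i=1,\dots,k$. Then $\xi\in[0,1]^k$, $g_l(\xi)=O(\varepsilon)$ for all $l$, and $\widehat u_1\le2\xi_1$. Hence, for some $C$,

$$
\widehat u_1\le2\varphi(C\varepsilon).\tag{16}
$$

*Step 4: $y$ is controlled by $\widehat u_1$.* Apply Lemma 2.1 to the set of all variables occurring in blocks A and B. The constraints of these blocks are homogeneous and contribute zero. Only (C1), (C5) and (C6) remain, so

$$
[\pi_1y]+[\pi_5u_0]=[\pi_6u_1].
$$

Together with (10), this gives $y\le2\pi_6u_1/\pi_1\le4\widehat u_1$. The lemma follows from (11) and (16). □

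The converse estimate comes from an explicit perturbation, which is given in Sect. 6.

**Lemma 4.2** *Let $0<\varepsilon\le1/(L+1)$ and $0<y<\varphi(\varepsilon)/2$. There are $p\in\Pi$ and $x\in\mathcal S(p)$ with*

$$
\|p-\overline p\|\le2\varepsilon,\qquad y\le\|x-\overline x\|\le Cy,\qquad\vartheta(p)=\vartheta(\overline p)+y,
$$

*where $C$ depends only on the nominal program.*

*Proof of Theorem 4.2* Multiplying $\overline b$ by $1+\varepsilon$ moves the solution to $(1+\varepsilon)\overline x$, so $\operatorname{err}(\varepsilon)\ge\varepsilon$. With Lemmas 4.1 and 4.2, we obtain for small $\varepsilon$

$$
\max\{\varepsilon,\tfrac12\varphi(\varepsilon/2)\}\le\operatorname{err}(\varepsilon)\le C(\varepsilon+\varphi(C\varepsilon)).
$$

The function $\varphi$ is semialgebraic, so Proposition 2.3 gives $\operatorname{err}(\varepsilon)\asymp\varepsilon+\varphi(\varepsilon)$.

If $\varphi(\varepsilon)=O(\varepsilon)$, calmness follows. Otherwise, take $\varepsilon_i\to0$ with $\varphi(\varepsilon_i)/\varepsilon_i\to\infty$, and apply Lemma 4.2 with

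$$
y_i=\min\{\varphi(\varepsilon_i)/3,\sqrt{\varepsilon_i}\}.
$$

The resulting solutions converge to $\overline x$ while $y_i/\varepsilon_i\to\infty$, so $\mathcal S$ is not calm. The claim on the construction time is clear from the list of constraints. □

*Remark 4.1* The same estimates show that the worst-case change of the optimal value, taken over solvable perturbed problems, also has order $\varepsilon+\varphi(\varepsilon)$.

## 5 Applications: Hölder orders and complexity

### 5.1 Hölder orders and the size of the calmness modulus

Consider a program with a bounded feasible set and a unique solution $\overline x\ne0_n$. For small $\varepsilon$, the function $\operatorname{err}$ is finite, semialgebraic and nondecreasing. Scaling $\overline b$ bounds it below by a positive multiple of $\varepsilon$. By Proposition 2.3,

$$
\operatorname{err}(\varepsilon)\asymp\varepsilon^\rho\quad\text{for some rational }\rho\in[0,1].
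$$

For inequality constraints and the full pattern, the proof of Theorem 4.1 leaves only $\rho=0$ and $\rho=1$. For the support pattern there is no further restriction on $\rho$.

**Corollary 5.1** *Among inequality constrained programs with a bounded feasible set and a unique solution, taken with their support patterns, there are:*

*(i) for every rational $\rho\in(0,1)$, a program with $\operatorname{err}(\varepsilon)\asymp\varepsilon^\rho$;*

*(ii) for every $k\ge1$, a program with $O(k)$ variables and constraints, data in $\{0,\pm1\}$, and $\operatorname{err}(\varepsilon)\asymp\varepsilon^{2^{-k}}$;*

*(iii) for every $k\ge1$, a program with $O(k)$ variables and constraints, integer data bounded independently of $k$, and*

$$
\tfrac14\,2^{2^k}\le\operatorname{clm}\mathcal S(\overline p,\overline x)<+\infty.
$$

*Proof* (i) Write $\rho=M/N$ with integers $0<M<N$. Use the variables $\xi_1,\theta_1,\dots,\theta_N$ and the equations

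$$
\theta_{i+1}=\theta_1\theta_i\ \ (i<N),\qquad\theta_N=0,\qquad\xi_1=\theta_M.
$$

On the unit cube, residuals of size at most $\varepsilon$ imply $\theta_i=\theta_1^i+O(\varepsilon)$. Hence $\theta_1=O(\varepsilon^{1/N})$ and $\xi_1=O(\varepsilon^\rho)$. The choice $\theta_i=\varepsilon^{i/N}$, $\xi_1=\varepsilon^\rho$ shows that $\varphi(\varepsilon)\asymp\varepsilon^\rho$. Apply Theorem 4.2.

(ii) Use the polynomials $\xi_i^2-\xi_{i+1}$, $i<k$, and $\xi_k^2$. Backward induction gives $\varphi(\varepsilon)=O(\varepsilon^{2^{-k}})$, and the choice $\xi_i=\varepsilon^{2^{i-1-k}}$ gives the matching lower bound.

Take $G_i=e_ie_i'-e_{i+1}e_0'$ for $i<k$, and $G_k=e_ke_k'$. Then $|I_l|\le3$ for all $l$. The matrices $G_l$, including (9), and their sum all have entries in $\{0,\pm1\}$.

(iii) Use the polynomials

$$
2\xi_2-1,\qquad\xi_i^2-\xi_{i+1}\ \ (i=2,\dots,k+1),\qquad\xi_1\xi_{k+2}.
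$$

Small residuals force $\xi_{k+2}=2^{-2^k}+O(\varepsilon)$. Hence $\varphi(\varepsilon)=O(\varepsilon)$, and $\mathcal S$ is calm. Solving all equations but the last exactly gives $\varphi(\varepsilon)\ge2^{2^k}\varepsilon$ for small $\varepsilon$, so Lemma 4.2 yields the lower bound. Representing each monomial by one matrix entry, as in (ii), gives the stated size and data bounds. □

*Remark 5.1* Repeated squaring is the standard source of the exponents $2^{-k}$ in error bounds for nonlinear systems, for instance for linear matrix inequalities [18]. Part (ii) shows that linear programs with relative errors have the same behavior. Part (iii) contrasts with the full pattern. There, for integer data and a unique solution, [8, Theorem 4.2] and Cramer's rule bound every finite modulus by $2^{\mathrm{poly}}$ of the encoding length.

### 5.2 On the complexity of deciding calmness

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over $\mathbb R$. It contains NP. The class $\forall\mathbb R$ consists of the complements of these problems.

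We use the following result of [1]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\theta_i=1$, $\theta_i+\theta_j=\theta_h$ and $\theta_i\theta_j=1$ has a solution with all variables in $[1/2,2]$.

**Theorem 5.1** *Given a pattern and rational data $\overline p\in\Pi$ with $\mathcal S(\overline p)=\{\overline x\}$, deciding whether $\mathcal S$ is calm at $(\overline p,\overline x)$ is $\forall\mathbb R$-complete. Hardness holds for inequality constraints, a bounded feasible set and the support pattern, even under the promise that either $\operatorname{err}(\varepsilon)\asymp\varepsilon$ or $\operatorname{err}(\varepsilon)\asymp1$.*

*Proof* Take a system as in [1], map its box affinely onto a unit cube, and add a variable $\xi_1$ that occurs in no equation. If the system is solvable, then $\varphi\equiv1$. If it is not, compactness gives $\varphi(\varepsilon)=0$ for small $\varepsilon$. By Theorem 4.2, the associated program is calm exactly when the system has no solution, and it satisfies the promise.

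For membership, compute $\overline x$. For $\kappa>0$, let $\Psi(\kappa)$ assert that there are $p\in\Pi$ and a KKT pair $(x,\lambda)$ of $P(p)$ with

$$
\kappa\|p-\overline p\|<\|x-\overline x\|\le1/\kappa.
$$

This is an existential formula of polynomial length. Its truth at $\kappa$ implies its truth at all smaller positive values, and $\mathcal S$ fails to be calm exactly when it holds for all $\kappa>0$.

We remove the quantifier over $\kappa$ by a known device (compare [5]). Eliminating a single block of quantifiers produces an equivalent formula whose integer coefficients have bit length at most exponential in a polynomial of the original length [3, Theorem 14.16]. If the set of $\kappa>0$ satisfying $\Psi$ is nonempty and bounded, its supremum is a root of a nonzero polynomial in that formula. By Cauchy's root bound, this supremum is smaller than $2^{2^N}$ for some $N$ polynomial in the input length.

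Thus $\mathcal S$ fails to be calm if and only if $\Psi(2^{2^N})$ holds. The number $2^{2^N}$ can be defined by $N$ squarings, so this is an existential sentence of polynomial length. □

*Remark 5.2* Point-based conditions such as those in [8] typically range over subsets of active indices. Suppose that calmness for the support pattern could be characterized by requiring a polynomial-time condition for every such subset. The problem would then lie in coNP, and Theorem 5.1 would give $\exists\mathbb R=\mathrm{NP}$. By contrast, the stronger property in Theorem 3.2 can always be decided in polynomial time.

## 6 Appendix: The perturbations attaining the lower bound

Here we prove Lemma 4.2. Take $\xi$ attaining the maximum in (8), so that $0<y<\xi_1/2\le1/2$. Put $h=\varepsilon y$ and define $x$ by

$$
u=h\widehat\xi,\qquad z=h,\qquad v=\widetilde v=1-y,\qquad w=1,\qquad\widetilde y=y+h,\qquad\zeta=\widetilde\zeta=\varepsilon h,
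$$

$$
q^l=G_lu-hg_l(\xi)e_0,\qquad r=\varepsilon\zeta-h\sum_lg_l(\xi),\qquad s_l=\mathbf 1'q^l,\qquad s_0=\mathbf 1'u+r.
$$

Then $y\le\|x-\overline x\|\le Cy$. Change the following five coefficients, each by at most $2\varepsilon$.

| Constraint | Coefficient of | New value |
|---|---|---|
| (A4), row $0$ | $\zeta$ | $1+\varepsilon$ |
| (B2) | $y$ | $1-\varepsilon^2$ |
| (B2) | $u_0$ | $1+2\varepsilon$ |
| (C4) | $v$ | $-1-h/v$ |
| (C6) | right-hand side | $-1-u_1-z$ |

Direct substitution shows that (A2), (A4), (A5), (B1), (B2), (C1) and (C3)–(C7) are active at $x$. The remaining constraints hold because $\xi\in[0,1]^k$, $|g_l(\xi)|\le\varepsilon\le1$, $|r|\le(\varepsilon^2+L\varepsilon)h\le h$, $y>0$ and $v>1/2$.

Since $y/v<2y<\xi_1$, the number

$$
\tau:=\frac{y}{h(\xi_1-y/v)}
$$

is positive. Set

$$
\pi_3=\pi_4=\pi_6=\pi_7=\tau,\qquad\pi_1=1+\frac{\tau h}{v},\qquad\alpha=\omega=\frac{\pi_1}{\varepsilon^2},\qquad\gamma=\frac{\omega}{\varepsilon},\qquad\nu=\gamma\widehat\xi,
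$$

and let the other multipliers be zero for the moment. All these multipliers are nonnegative and belong to active constraints. The choice of $\tau$ gives $\pi_1y=\tau u_1$.

The KKT equations of $v$, $y$ and $\zeta$ are, respectively,

$$
-1+\pi_1+\pi_3-\pi_4(1+h/v)=0,\qquad\pi_1-\alpha+(1-\varepsilon^2)\omega=0,\qquad(1+\varepsilon)\nu_0-\gamma-\omega=0.
$$

They hold by construction, as do the equations of $\widetilde v,z,w,\widetilde y,\widetilde\zeta,s_0$ and $s_l$.

The equations of $q^l$ have the residual $\nu_{I_l}$. It is orthogonal to $q^l$, since

$$
\nu'q^l=\gamma h\big(g_l(\xi)-g_l(\xi)\big)=0.
$$

Let $f$ be the residual in the equations of $(u,r)$. Its inner product with $(u,r)$ receives three contributions:

- from (A4), the amount $-\gamma\big(h\sum_lg_l(\xi)+r\big)=-\varepsilon\omega h$;
- from (B1) and (B2), the amount $2\varepsilon\omega h$;
- from (C6), the amount $-\tau u_1$.

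Their sum is $\varepsilon\omega h-\tau u_1=\pi_1y-\tau u_1=0$.

It remains to remove these residuals by means of (A2). In the constraints (A2) with the plus sign, replace the coefficient vector $\mathbf 1$ of $(u,r)$ by $\mathbf 1-f/M$, and that of $q^l$ by $\mathbf 1-\nu_{I_l}/M$. Choose $M>0$ so large that these changes are at most $\varepsilon$. By the orthogonality just verified, the modified constraints remain active at $x$.

Finally, give every constraint in (A2) the multiplier $M$. This cancels the residuals and leaves the other KKT equations unchanged. Hence $x\in\mathcal S(p)$ for a parameter $p\in\Pi$ with $\|p-\overline p\|\le2\varepsilon$. The objective has not been perturbed, so $\vartheta(p)=-v=\vartheta(\overline p)+y$. □
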